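# The Density of Complex Eigenvalues in a Weak Gaussian Potential Detects Anderson Localisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a weak complex Gaussian potential, with independent real and imaginary parts of variance $\gamma$, to a bounded real symmetric Hamiltonian. We study the mean distance $W$ of the eigenvalues from the real axis, taking the thermodynamic limit first. In any energy window, $W$ is of order $\gamma^{1/2}$ if and only if the Hamiltonian has point spectrum there. It is $O(\gamma)$ only if the local density of states exists and is square integrable, and this condition is sufficient up to a logarithmic weight. For stationary finite-range lattice operators with simple eigenvalues, we find the full limiting law on the scale $\gamma^{1/2}$. The proofs rest on a two-sided comparison with the saddle-point approximation which needs no small parameter. For a purely imaginary potential, $W=o(\gamma^{1/2})$ is again equivalent to the absence of point spectrum.

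---

Random non-Hermitian operators arise in the theory of polymers, of flux lines, and of waves in media with gain and loss. Izyumov and Simons [1] considered a free particle in an imaginary scalar potential of variance $\gamma$. From a saddle point they predicted that the eigenvalues $z=x+iy$ fill the region $|y|<2\pi\gamma\nu(x)$ uniformly, where $\nu$ is the clean density of states (DoS). They also observed that the complex DoS does not couple to the soft modes of their field theory. The Hermitian DoS is likewise insensitive to the Anderson transition [2]. An imaginary *vector* potential, in contrast, responds to localisation [3].

Here we show that a scalar potential responds to it too. We replace the free particle by a general time-reversal invariant Hamiltonian, which may be disordered or quasi-periodic, and prove that the width of the complex spectrum is an order parameter for localisation.

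The operator to be studied is
$$
T=H+\xi,\qquad \xi={\rm diag}(U_j+iV_j)_{j=1}^N .\tag{1}
$$
The $U_j,V_j$ are independent centred Gaussians of variance $\gamma$, and we write $t=\mathbb E|\xi_j|^2=2\gamma$. The case $U=0$ is treated at the end. The matrices $H=H_N$ are real symmetric and uniformly bounded. They may be random, but are independent of $\xi$.

Let $\sigma_j$ be the spectral measure of $H$ at site $j$. We assume that, for $j$ chosen uniformly, $\sigma_j$ converges in law to a random measure $\sigma$ as $N\to\infty$. For a stationary finite-range operator on $\mathbb Z^d$ restricted to growing boxes, $\sigma$ is the spectral measure of the infinite operator at the origin. Regular graphs of growing girth give, in the same way, the Bethe lattice.

Let $\mu$ be the averaged eigenvalue distribution of $T$, of total mass one. We select an energy window by a smooth compactly supported function $\chi\ge0$, and set
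$$
W(\gamma)=\limsup_{N\to\infty}\int\chi(x)|y|\,d\mu,\qquad
\kappa(r)=\frac1r\,\mathbb E\int\chi(x)\,\sigma([x-r,x+r])^2dx .
$$

**Theorem 1.** *Under these assumptions, the following hold as $\gamma\to0$.*

*(a) If, with positive probability, $\sigma$ has an atom in $\{\chi>0\}$, then $W\asymp\gamma^{1/2}$. Otherwise $W=o(\gamma^{1/2})$.*

*(b) Let $\rho$ be the density of $\sigma$. Then*
$$
\liminf_{\gamma\to0}W/\gamma\ \ge\ \pi\,\mathbb E\int\chi\rho^2dx,\tag{2}
$$
*where the integral is read as $+\infty$ if $\sigma$ is not absolutely continuous on $\{\chi>0\}$. Conversely, $W=O(\gamma)$ if $\sigma$ is almost surely absolutely continuous on a fixed neighbourhood $J$ of ${\rm supp}\,\chi$ and $\mathbb E\int_J\rho^2\log^2(e+\rho)\,dx<\infty$.*

*(c) Let $0\le\alpha<1$. If $\kappa(r)=O(r^\alpha)$, then $W=O(\gamma^{1/(2-\alpha)})$. If, with positive probability, $\sigma$ charges the set of $E$ for which $\chi(E)>0$ and $\liminf_{r\to0}r^{-\alpha}\sigma([E-r,E+r])>0$, then $W\ge c\gamma^{1/(2-\alpha)}$.*

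The lower bounds also hold with $\liminf_N$ in the definition of $W$. A window containing singular continuous spectrum and no atoms has $\gamma\ll W\ll\gamma^{1/2}$. For $\rho=\nu$, the right side of (2) is exactly the value given by the uniform density of Ref. [1].

Earlier work on weak non-Hermiticity has treated random matrix ensembles [4], and the tail states of the clean problem [5]. The relation of level velocities in a finite Hermitian sample to wave-function moments and return probabilities was studied in Ref. [6]. It suggests the scale $\gamma^{1/2}$, but perturbation theory cannot be used once the level spacing has been sent to zero. Rigorous justifications of the saddle point rely on dispersive estimates for the Laplacian [7], or on a parameter that suppresses crossed diagrams [8]. Neither is available for a general $H$.

We instead let the potential perform a Brownian motion. This idea is taken from Śniady's regularisation argument [9] and from the Hamilton–Jacobi description of mean-field models [10]. The lower bound is an interpolation in the manner of Guerra [11]. The main new step is a bound on the error of that interpolation in terms of the saddle point itself.

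Following the usual Hermitian reduction [12], for a complex symmetric matrix $X$ and a diagonal matrix $\eta\ge0$ we define
$$
M=\begin{pmatrix}\eta&iX\\ iX^*&\eta\end{pmatrix},\qquad \Phi(X,\eta)=\tfrac12\log\det M ,
$$
so that $\Phi(X,0)=\log|\det X|$. We identify $\eta$ with a vector, of Euclidean norm $|\eta|$. The saddle-point functional is
$$
\mathcal F_t(X)=\max_{\eta\ge0}\Big[\Phi(X,\eta)-\Phi(X,0)-\frac{|\eta|^2}{2t}\Big].
$$
Its stationarity condition is the self-consistent Born equation with a site-dependent scattering rate.

**Theorem 2.** *For every $N$, every invertible complex symmetric $X$ and every $t>0$, the potential in (1) satisfies*
$$
\mathcal F_t(X)\ \le\ \mathbb E\log\left|\frac{\det(X+\xi)}{\det X}\right|\ \le\ \sum_{n\ge0}4^{-n(n-1)}\,\mathcal F_{s_n}(X),\qquad s_n=64\cdot16^n\,t .\tag{3}
$$

*Proof.* For $\eta>0$, the symmetry of $X$ gives
$$
\mathcal G=M^{-1}=\begin{pmatrix}P&-iQ\\-i\bar Q&\bar P\end{pmatrix},\qquad P=(\eta+X\eta^{-1}X^*)^{-1},\qquad Q=PX\eta^{-1}=Q^T .
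$$
Put
$$
u_j=P_{jj},\quad A_{jk}=|P_{jk}|^2,\quad B_{jk}=|Q_{jk}|^2,\quad \Xi_{jk}=P_{jk}\bar Q_{jk},\quad S=A+B .
$$
The $2\times2$ block $\mathcal G_{jk}$ is $S_{jk}^{1/2}$ times a unitary matrix. Let $\partial_j$ be the Wirtinger derivative in $X_{jj}$. From $d\Phi=\frac12{\rm tr}\,\mathcal G\,dM$ and $d\mathcal G=-\mathcal G\,dM\,\mathcal G$ we obtain
$$
\frac{\partial\Phi}{\partial\eta_j}=u_j,\qquad \frac{\partial u_j}{\partial\eta_k}=B_{jk}-A_{jk},\qquad \partial_ku_j=-\Xi_{jk},\qquad \partial_j\bar\partial_j\Phi=\tfrac12u_j^2 .\tag{4}
$$
With $q=\max_ju_j/\eta_j$, we claim the matrix inequalities
$$
A>0,\qquad S\le{\rm diag}(u_j/\eta_j),\qquad \|S\|\le q,\qquad \Xi\Xi^*\le qA .\tag{5}
$$
The first is the Schur product theorem. The Ward identity $\mathcal G+\mathcal G^*=2\mathcal G\eta\mathcal G^*$ gives $\sum_kS_{jk}\eta_k=u_j$, and the Schur test then gives the second and third.

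For the last, consider the rank-one matrices $Z_k=(P^{-1/2}Qe_k)(P^{1/2}e_k)^*$. Their Hilbert–Schmidt Gram matrix is the entrywise product $(Q^*P^{-1}Q)\circ\bar P$. Since $X\eta^{-1}X^*\le P^{-1}$, we have $Q^*P^{-1}Q\le\eta^{-1}$. The Gram matrix is therefore at most $\eta^{-1}\circ\bar P\le q$. For a vector $f$, put $Y=P^{1/2}{\rm diag}(\bar f)P^{1/2}$. Then
$$
f^*\Xi\Xi^*f=\sum_k|{\rm tr}\,Z_k^*Y|^2\le q\,{\rm tr}\,Y^*Y=q\,f^*Af ,
$$
which completes (5).

Now fix $0<\epsilon\le1$ and define
$$
\Theta_s(X)=\max_{\eta>0}\big[\Phi(X,\eta)-|\eta-\epsilon|^2/2s\big].
$$
Since $\Phi$ increases in each $\eta_j$ and grows logarithmically, a maximiser exists and satisfies $\eta=\epsilon+su$. Thus $q\le1/s$. In the variables $\eta_j^2$ the penalty is convex, while the Hessian of $\Phi$ is
$$
\tfrac14\,\eta^{-1}\big[B-A-{\rm diag}(u_j/\eta_j)\big]\eta^{-1}<0 .
$$
The maximiser is therefore unique. By (5),
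$$
D=s^{-1}+A-B\ \ge\ 2A>0 .
$$
The implicit function theorem shows that $\eta$ is smooth in $(s,X)$, with $\partial_k\eta=-D^{-1}\Xi e_k$. Writing $\mathcal L=\sum_j\partial_j\bar\partial_j$, we find
$$
\partial_s\Theta_s=\tfrac12|u|^2,\qquad \mathcal L\Theta_s=\tfrac12|u|^2+{\rm tr}\,\Xi^*D^{-1}\Xi .\tag{6}
$$

Let $\xi(r)$ be the diagonal Brownian motion with generator $\mathcal L$, so that $\xi(t)$ has the law of $\xi$. The gradient of $\Theta_s$ is bounded because $\|\mathcal G\|\le1/\epsilon$. By Itô's formula and (6), $\mathbb E\,\Theta_{t+s-r}(X+\xi(r))$ is non-decreasing for $0\le r\le t$. Compare the endpoints, and let $s$ and then $\epsilon$ decrease to zero. Monotone convergence gives the lower bound in (3).

For the upper bound we must control the soft modes of $D$. Let $m$ be the number of its eigenvalues below $1/2s$. We use $\Xi\Xi^*\le A/s$ and evaluate the trace in an eigenbasis of $D$. Since $D\ge2A$ and ${\rm tr}A=|u|^2$,
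$$
{\rm tr}\,\Xi^*D^{-1}\Xi\le s^{-1}{\rm tr}\,D^{-1}A\le\frac m{2s}+2|u|^2 .\tag{7}
$$

To count these modes, we compare with the saddle point at variance $8s$, whose quantities carry a prime. Thus $\|S\|\le1/s$ and $\|S'\|\le1/8s$. Put $\delta_j=|\eta_j'-\eta_j|$. The identity $\mathcal G-\mathcal G'=\mathcal G(\eta'-\eta)\mathcal G'$ and the Cauchy–Schwarz inequality give
$$
B_{jk}\le S_{jk}\le2S'_{jk}+2(S\delta)_j(S'\delta)_k .
$$
Split $B=B_1+B_2$, where $B_1$ is the entrywise minimum of $B$ and $2S'$. Both parts are symmetric with non-negative entries, and $\|B_1\|\le1/4s$. Moreover
$$
{\rm tr}B_2^2\le2\sum_{jk}S_{jk}(S\delta)_j(S'\delta)_k\le\frac{|\delta|^2}{4s^3}.
$$
Since $D\ge\frac3{4s}-B_2$, the matrix $B_2$ has at least $m$ eigenvalues above $1/4s$. Hence $m\le4|\delta|^2/s$.

The vectors $a=\eta-\epsilon=su$ and $a'=\eta'-\epsilon$ are non-negative, so $|\delta|^2\le|a|^2+|a'|^2$. Using $\eta$ and $\eta'$ as trial vectors gives
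$$
|a|^2\le4s(\Theta_{2s}-\Theta_s),\qquad |a'|^2\le32s(\Theta_{16s}-\Theta_{8s}).
$$
Equations (6) and (7) now close:
$$
0\le\mathcal L\Theta_s\le\frac{\frac92|a|^2+2|a'|^2}{s^2}\le\frac{64}s\,(\Theta_{16s}-\Theta_s).\tag{8}
$$

Set $\theta_n(r)=\mathbb E\,\Theta_{s_n}(X+\xi(r))-\Phi(X,0)$. By (8) these functions are non-negative and non-decreasing, and
$$
\theta_n(t)\le\theta_n(0)+16^{-n}\theta_{n+1}(t).
$$
The logarithmic growth of $\Phi$ gives $\theta_n(t)=O(n+1)$, uniformly in $\epsilon$. Iteration yields $\theta_0(t)\le\sum_n4^{-n(n-1)}\theta_n(0)$. The left side dominates the middle term of (3), and $\theta_n(0)\downarrow\mathcal F_{s_n}(X)$ as $\epsilon\downarrow0$. ∎

To apply this result to the DoS, we introduce the potential
$$
L(z)=\frac1N\,\mathbb E\log\left|\frac{\det(T-z)}{\det(H-z)}\right| .
$$
From now on, constants are independent of $N$ and of the variance. We shall use the consequence of Schur triangularisation that, for convex $f$,
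$$
\sum_jf({\rm Im}\,z_j)\le{\rm tr}f({\rm Im}\,T),\tag{9}
$$
where the $z_j$ are the eigenvalues of $T$. In particular $\int|y|^pd\mu\le C_pt^{p/2}$ for $p\ge1$.

**Lemma.** *Let $\xi$ be the potential (1), or a complex multiple of a real i.i.d. centred Gaussian potential, and put $t=\mathbb E|\xi_j|^2$. For $0\le\epsilon\le1$,*
$$
\int\chi(x)(|y|-\epsilon)_+\,d\mu=\frac1{2\pi}\sum_\pm\int\chi(x)L(x\pm i\epsilon)\,dx+O(t).\tag{10}
$$
*For the potential (1), the error is $O(t^{3/2})$, $L\ge0$, and $\int L(x)\,dx\le Ct^{1/2}$.*

*Proof.* Apply Green's formula to $\chi(x)(|y|-\epsilon)_+$, cut off smoothly between $|y|=2$ and $|y|=3$. This function vanishes on the spectrum of $H$. The error in (10) is then at most
$$
C\int_{|y|\le3}|y||L|\,d^2z+C\int_{|y|>2}|y|\,d\mu .
$$
Integrating each logarithm separately gives
$$
\lim_{R\to\infty}\int_{-R}^RL(x+iy)\,dx=\pi\int(|y'-y|-|y|)\,d\mu(z')\ \ge0,\tag{11}
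$$
where the sign follows from $\int y'd\mu=0$. Also
$$
\log|\det(1+K)|\le{\rm Re\,tr}K+\tfrac12{\rm tr}K^*K .\tag{12}
$$
Take $K=\xi G$ with $G=(H-z)^{-1}$. Then $\int L_+dx\le\pi t/2|y|$, and so $\int|L|\,dx\le\pi t/|y|$. This proves (10).

For the potential (1), $L\ge0$ by Theorem 2. The measure $\mu$ is even in $y$, so (11) equals $\pi\int(|y'|-|y|)_+d\mu$. The error is therefore at most $C\int|y|^3d\mu$. The last assertion is (11) at $y=0$. ∎

*Proof of Theorem 1.* We begin with the lower bounds. Fix $0<\ell\le h\le1$ and a diagonal matrix $0\le\eta\le\ell$. The function
$$
\phi(z)=\log|\det(H-z-i\eta)/\det(H-z)|
$$
is, in the upper half-plane, the Poisson integral of its boundary values. For real $x$ these are $\Phi(H-x,\eta)-\Phi(H-x,0)$.

At $z=x+ih$, put $G_b=(H-z-ib\eta)^{-1}$. Then $\phi(z)=\int_0^1{\rm tr}\,\eta\,{\rm Im}\,G_b\,db$. Since $G_0=G_b(1-ib\eta G_0)$,
$$
{\rm Im}\,G_b\ge hG_bG_b^*\ge\vartheta\,{\rm Im}\,G_0,\qquad \vartheta=(1+\ell/h)^{-2}.
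$$
Apply the lower bound in (3) with this trial $\eta$ at all real energies, and average against the Poisson kernel $p_h$ centred at $x$. Optimising afterwards over $\eta$ gives
$$
(p_h*L)(x)\ge\frac1N\,\mathbb E\sum_j\max_{0\le a\le\ell}\Big[\vartheta a\,{\rm Im}(G_0)_{jj}-\frac{a^2}{2t}\Big].
$$
We integrate against $\chi$, use $p_h*\chi\le\chi+Ch$ and the Lemma, and let $N\to\infty$. The result is
$$
\pi W\ge\mathbb E\int\chi(x)\max_{0\le a\le\ell}\Big[\vartheta a\,v(x)-\frac{a^2}{2t}\Big]dx-C(h+t)t^{1/2},\tag{13}
$$
where $v(x)=\int h\,[(E-x)^2+h^2]^{-1}d\sigma(E)$.

For (c), take $\ell=h=t^{1/(2-\alpha)}$ and $a=\frac14\min(tv,h)$. The maximum is at least $v\min(tv,h)/32$. If $|x-E|\le h$, then
$$
tv(x)/h\ge\tfrac15h^{-\alpha}\sigma([E-h,E+h]).
$$
Write the remaining factor $v$ as an integral over $d\sigma(E)$ and keep only $|x-E|\le h$. Fatou's lemma gives $\liminf W/h>0$. The case $\alpha=0$ is the lower bound in (a).

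For (2), take $h=t^{3/4}$ and $\ell=t^{7/8}$. The error in (13) is then $o(t)$. Fix $\sigma$ and try $a=tf(x)$, with $f\ge0$ bounded and continuous. The integral in (13), divided by $t$, has lower limit at least
$$
\pi\int\chi f\,d\sigma-\tfrac12\int\chi f^2dx .
$$
By the Riesz representation theorem, the supremum over $f$ is $\frac12\pi^2\int\chi\rho^2dx$, with the stated convention. Fatou's lemma and $t=2\gamma$ give (2).

For the upper bounds in (a) and (c), apply (12) at $z=x\pm i\epsilon$ with $K=|G|^{1/2}\xi G|G|^{-1/2}$. Here $\mathbb E\,{\rm tr}K^*K=t\,\mathbb E\sum_j(|G|_{jj})^2$. Decompose $|G|_{jj}=\int|E-z|^{-1}d\sigma_j$ dyadically. Equation (10) and Minkowski's inequality give
$$
W\le C\epsilon+Ct+Ct\Big[\sum_{n\ge0}\big(\kappa(2^n\epsilon)/2^n\epsilon\big)^{1/2}\Big]^2 .\tag{14}
$$
The function $\kappa$ is bounded. If $\kappa(r)=O(r^\alpha)$, the choice $\epsilon=t^{1/(2-\alpha)}$ proves the upper bound in (c). With $\alpha=0$ it shows that always $W=O(t^{1/2})$. By dominated convergence,
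$$
\kappa(r)\to2\,\mathbb E\sum_E\chi(E)\sigma(\{E\})^2\qquad(r\to0).
$$
If this limit vanishes, the squared sum in (14) is $o(1/\epsilon)$. Taking $\epsilon$ to be an arbitrarily small multiple of $t^{1/2}$ completes (a).

In the situation of (b), estimate (14) loses a factor $\log^2t$. We remove it using the upper bound in (3). The lower bound in (3) and the Lemma give $N^{-1}\mathbb E\int\mathcal F_s(H-x)dx\le Cs^{1/2}$ for all $s$. This handles $s\ge1$ and allows $\limsup_N$ to be taken inside the series. It remains to show that
$$
\limsup_N\frac1N\,\mathbb E\int\chi(x)\mathcal F_s(H-x)\,dx\le Cs,\qquad s\le1 .\tag{15}
$$

Put $G=(H-x-is)^{-1}$ and $K=-i\eta^{1/2}G\eta^{1/2}$. Increasing $\eta$ to $\eta+s$ gives
$$
\Phi(H-x,\eta)-\Phi(H-x,0)\le\log\left|\frac{\det(H-x-is)}{\det(H-x)}\right|+\log|\det(1+K)| .
$$
The first term is non-negative and has integral $\pi sN$. For the second, set
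$$
m_j=\sup_{r\ge s}r^{-1}\sigma_j([x-r,x+r]),
$$
so that ${\rm Re\,tr}K\le4\sum_j\eta_jm_j$.

The function $p(r)=\min_{r_1+r_2=r}(|r_1|+r_2^2)$ is convex and increasing for $r\ge0$, and $\log|1+k|\le{\rm Re}\,k+4p(|k|)$. The majorisation inequalities of Weyl and Ky Fan [13] therefore give, in Schatten norms and for any splitting $K=K_1+K_2$,
$$
\log|\det(1+K)|\le{\rm Re\,tr}K+4\|K_1\|_1+4\|K_2\|_2^2 .
$$
Let $\Pi_n$ be the spectral projection of $H$ onto $2^ns\le|E-x-is|<2^{n+1}s$, and put $b_n=|G|^{1/2}\Pi_n\eta^{1/2}$. Then $K=\sum_{n\ge0}b_n^*\Omega b_n$, where $\Omega=-iG|G|^{-1}$ is unitary. Column $j$ of $b_n$ has squared norm at most $2\eta_jm_j$.

Let $b_n'$ retain only the columns with $\eta_j>2^{n/2}s$, so that $\|b_n-b_n'\|\le2^{-n/4}$. With $K_1=\sum_nb_n'^*\Omega b_n'$ we obtain
$$
\|K_1\|_1\le C\sum_j\eta_jm_j\log(e+\eta_j/s),\qquad \|K_2\|_2\le C\sum_n2^{-n/4}\Big(\sum_j\eta_jm_j\Big)^{1/2}.
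$$
The maximisation over $\eta$ now separates:
$$
\max_\eta\big[\log|\det(1+K)|-|\eta|^2/2s\big]\le Cs\sum_jm_j^2\log^2(e+m_j).
$$
Each $m_j$ is a bounded upper semicontinuous function of $\sigma_j$, so in the upper limit we may replace $\sigma_j$ by $\sigma$. On ${\rm supp}\,\chi$, the resulting function is at most $C+Cf^*$, where $f^*$ is the Hardy–Littlewood maximal function of $f=\rho1_J$. Integrating the weak-type inequality $|\{f^*>a\}|\le Ca^{-1}\int_{f>a/2}f$ gives
$$
\int (f^*)^2\log^2(e+f^*)\le C\int f^2\log^2(e+f).
$$
This proves (15). ∎

On the scale $\gamma^{1/2}$ the whole distribution can be found. For a normalised real eigenfunction $\psi$ of the infinite operator, let $E_\psi$ be its energy and $I_\psi=\sum_j\psi(j)^4$ its inverse participation ratio. Let $\sigma_c$ be the continuous part of $\sigma$, and $g$ an independent standard Gaussian.

**Theorem 3.** *Let the $H_N$ be restrictions to growing boxes of a bounded, stationary, real symmetric, finite-range operator on $\mathbb Z^d$ whose eigenvalues are almost surely simple. For the potential (1) and every bounded continuous $f$, both the upper and lower limits in $N$ of $\int f(x,y/\gamma^{1/2})\,d\mu$ converge, as $\gamma\to0$, to*
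$$
\mathbb E\int f(x,0)\,d\sigma_c(x)+\mathbb E\sum_\psi\psi(0)^2f(E_\psi,I_\psi^{1/2}g).\tag{16}
$$
*Moreover $W/\gamma^{1/2}\to(2/\pi)^{1/2}\,\mathbb E\sum_\psi\psi(0)^2\chi(E_\psi)I_\psi^{1/2}$.*

A Gaussian scale mixture determines its mixing law. The complex DoS therefore determines the joint distribution of energies and participation ratios of the localised states. No decay rate is assumed for these states, and they may coexist with continuous spectrum.

*Proof.* Put $\lambda=\gamma^{1/2}$, fix $y_0>0$, and let $f_0(y)=(|y|-y_0)_+$. We first show that
$$
\liminf_{\lambda\to0}\liminf_N\int\chi(x)f_0(y/\lambda)\,d\mu\ \ge\ \mathbb E\sum_\psi\psi(0)^2\chi(E_\psi)f_0(I_\psi^{1/2}g).\tag{17}
$$
Define the centre of $\psi$ as the lexicographically first site at which $\psi^2$ is maximal. Fix a large $R$, and call $\psi$ good if this maximum is at least $1/R$. By Bessel's inequality, each site is the centre of at most $R$ good states. Let $\Lambda_\psi$ be the box of radius $R$ about the centre. Let $\Lambda=\Lambda(x)$ be the union of the $\Lambda_\psi$ over good states with $|E_\psi-x|\le R\lambda$. Then $\int\mathbb P(0\in\Lambda(x))\,dx\le C_R\lambda$.

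Split $\xi=\xi'+\xi''$ into independent parts of variances $(1-\epsilon)t$ and $\epsilon t$. By subharmonicity, the phase average of $\log|\det(T-z)|$ increases with each $|\xi_j'|$. For a lower bound we may thus replace $\xi'$ by $\lambda\hat\xi1_\Lambda$, where $\hat\xi_j$ is $\xi_j'/\lambda$ with its modulus truncated at $R$.

Apply the lower bound of Theorem 2 to $\xi''$, with $\eta=\epsilon\lambda1_\Lambda$ and $z=x+i\lambda y_0$. Taking the Schur complement onto $\Lambda$ gives
$$
NL(z)\ge\mathbb E\big[\tfrac12{\rm tr}\log Y-\tfrac14\epsilon\,{\rm tr}1_\Lambda\big],
$$
where
$$
Y=(1+\hat\xi\Gamma)^*(1+\hat\xi\Gamma)+\epsilon^2\Gamma^*\Gamma,\qquad \Gamma=\lambda1_\Lambda(H-z)^{-1}1_\Lambda .
$$
Here $\|\Gamma\|\le1/y_0$, $Y\ge\epsilon^2/(\epsilon^2+R^2)$, and $Y=1$ off $\Lambda$. Thus $\log Y$ is uniformly bounded and continuous under strong convergence of $\Gamma$ and $\Gamma^*$. As $N\to\infty$, the normalised trace tends to $\mathbb E(\log Y)_{00}$ for the infinite operator.

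For a fixed realisation, at most $C_R$ good states have $0\in\Lambda_\psi$, and their energy windows are disjoint for small $\lambda$. In the window of $\psi$, write $z=E_\psi+\lambda w$. As $\lambda\to0$, simplicity and the spectral theorem give the strong limits
$$
1_\Lambda\to1_{\Lambda_\psi},\qquad \lambda(H-z)^{-1}\to-\psi\psi^T/w .
$$
The limit $Y_\psi$ of $Y$ satisfies
$$
\tfrac12\log\det Y_\psi\ge\log|1-Z_\psi/w|,\qquad Z_\psi=\sum_{j\in\Lambda_\psi}\hat\xi_j\psi(j)^2 .
$$
Stationarity converts the sum of $(\log Y_\psi)_{00}$ into a sum of $\log\det Y_\psi$ over states centred at the origin. Averaging over the phase of $Z_\psi$ and using dominated convergence, we get
$$
\liminf_{\lambda\to0}\liminf_N\frac1\lambda\int\chi(x)L(x+i\lambda y_0)\,dx\ge\mathbb E{\sum_\psi}'\chi(E_\psi)\int_{-R}^R\log^+\Big|\frac{Z_\psi}{x+iy_0}\Big|\,dx-C_R\epsilon .
$$
The primed sum is over good states centred at the origin.

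Let $\epsilon\to0$ and then $R\to\infty$, using Fatou's lemma. Then $Z_\psi$ becomes a complex Gaussian whose imaginary part has variance $I_\psi$. As in (11), the expected integral over $x$ becomes $\pi\,\mathbb Ef_0(I_\psi^{1/2}g)$. By stationarity, centring at the origin may be replaced by the weight $\psi(0)^2$. Equation (10) now gives (17).

For the matching upper bound we use a similarity transformation. Let $\hat V$ be $V/\lambda$ truncated at $\pm R$. For $b>0$ set
$$
V_b=b\int_0^\infty e^{-bs}e^{isH}\hat Ve^{-isH}ds,\qquad\text{so that}\qquad [V_b,H]=ib(V_b-\hat V).
$$
Consequently
$$
{\rm Im}\big(e^{\lambda V_b/b}\,T\,e^{-\lambda V_b/b}\big)=\lambda V_b+(V-\lambda\hat V)+O_{R,b}(\lambda^2)
$$
in the averaged, normalised Hilbert–Schmidt norm. The function $f_0$ is convex and 1-Lipschitz. Applying (9) to the transformed matrix gives
$$
\limsup_{\lambda\to0}\limsup_N\int f_0(y/\lambda)\,d\mu\le\mathbb Ef_0(V_b)_{00}+\mathbb E(|g|-R)_+ .
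$$

By the mean ergodic theorem in Hilbert–Schmidt space, the same time average applied to $e_0e_0^T$ converges to $\sum_\psi\psi(0)^2\psi\psi^T$ as $b\to0$. The entries of $\hat V$ are independent and centred. By stationarity, therefore,
$$
V_b\to\sum_\psi\langle\psi,\hat V\psi\rangle\,\psi\psi^T
$$
in the $L^2$ norm of the trace $\mathbb E(\cdot)_{00}$. These operators are bounded by $R$, so the traces of $f_0$ converge. Letting $R\to\infty$ yields the reverse of (17), with upper limits and $\chi=1$.

Now take $0\le\chi\le\chi_0\le1$, with $\chi_0$ smooth, compactly supported and equal to one on the spectrum. Applying (17) also to $\chi_0-\chi$ forces convergence, with equality, in (17).

Finally, (11) gives $\int L\,d^2z\le Ct$, so by Green's formula the marginal of $x$ tends to $\mathbb E\sigma$. This marginal and the test functions $\chi f_0$ determine a measure that is even in $y$. The second moments of $y/\lambda$ are bounded by (9), which gives tightness and uniform integrability. Both assertions follow. ∎

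We return to the purely imaginary potential of Ref. [1]. Let $W^{\rm im}$ be defined like $W$, with $U=0$ in (1).

**Theorem 4.** *Under the assumptions of Theorem 1, $W^{\rm im}=o(\gamma^{1/2})$ if and only if $\sigma$ almost surely has no atom in $\{\chi>0\}$. Under their respective hypotheses, the upper bound in (c) holds for $W^{\rm im}$, and the lower bound in (c) holds along a sequence $\gamma\to0$. If $\kappa(r)=O(r)$, then $W^{\rm im}=O(\gamma\log^2\gamma)$.*

*Proof.* The derivation of (14) applies unchanged and gives all the upper bounds, the last with $\epsilon=\gamma$. For the lower bounds it suffices to show, for $\frac12\le\beta<1$, that $W^{\rm im}=o(\gamma^\beta)$ implies $W=o(\gamma^\beta)$.

Let $F(\zeta)=\pi^{-1}\int\chi(x)L(x)\,dx$ be computed with $\zeta$ times a standard real Gaussian potential. This function is subharmonic in $\zeta\in\mathbb C$. Since $\int|z|^2d\mu\le C(1+|\zeta|^2)$, it is bounded by $C\log(2+|\zeta|)$.

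By (10), $F\le C|\zeta|$ on both axes, uniformly in $N$. The spectrum is real for real $\zeta$. Hence (10) and the hypothesis give $\limsup_NF\le o(|\zeta|^{2\beta})$ on both axes as $\zeta\to0$.

In each quadrant, $F$ is at most the Poisson integral of its boundary values, by the Phragmén–Lindelöf principle. Seen from the unit circle, the harmonic measure of a quadrant has tail $O(r^{-2})$. Since $2\beta<2$, scaling and dominated convergence give $\limsup_NF\le o(|\zeta|^{2\beta})$ uniformly in direction.

For the potential (1), $\xi+e^{2i\theta}\bar\xi$ is $2\gamma^{1/2}e^{i\theta}$ times a standard real Gaussian potential. Apply the sub-mean inequality to $w\mapsto\log|\det(H+\xi+w\bar\xi-x)|$. With (10), this gives
$$
W\le\limsup_N\int_0^{2\pi}F(2\gamma^{1/2}e^{i\theta})\frac{d\theta}{2\pi}+O(\gamma^{3/2})\le o(\gamma^\beta).\qquad∎
$$

Known spectral results can now be read as statements about complex eigenvalues.

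- For the Anderson model with a bounded, compactly supported site density, the spectrum is pure point and simple in one dimension and at strong disorder [14]. The law (16) then holds with $\sigma_c=0$.
- On the Bethe lattice with weak bounded disorder, there is an interval of the band on which the Green function has bounded moments of an order above two [15]. There $W\asymp\gamma$, whereas $W\asymp\gamma^{1/2}$ in the localised phase.
- For the almost Mathieu operator with almost any frequency [16], and a window covering the spectrum, $\lim W/\gamma^{1/2}$ is positive precisely above the critical coupling.
- The absolutely continuous spectrum announced in Ref. [17] would make this order parameter vanish on an interval at weak disorder in $d\ge3$.

In conclusion, for bounded real symmetric Hamiltonians, the density of complex eigenvalues in a weak complex Gaussian potential separates point spectrum from continuous spectrum. A width of order $\gamma$ certifies absolute continuity. The lower bounds and the sharp upper bound come from the comparison (3), which holds with universal constants whether the states are extended or localised. We have not determined whether the logarithmic weight in Theorem 1(b) is necessary, nor whether (2) and (16) remain true for a purely imaginary potential.

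---

[1] A. V. Izyumov and B. D. Simons, Europhys. Lett. **45**, 290 (1999); cond-mat/9811260.

[2] J. T. Edwards and D. J. Thouless, J. Phys. C **4**, 453 (1971); F. Wegner, Z. Phys. B **44**, 9 (1981).

[3] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996); I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. **80**, 2897 (1998).

[4] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Lett. A **226**, 46 (1997).

[5] A. V. Izyumov and B. D. Simons, Phys. Rev. Lett. **83**, 4373 (1999); P. G. Silvestrov, cond-mat/0008118.

[6] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **51**, 13403 (1995); J. T. Chalker, I. V. Lerner and R. A. Smith, Phys. Rev. Lett. **77**, 554 (1996).

[7] A. Black, R. Drogin and F. Hernández, arXiv:2506.06468.

[8] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023).

[9] P. Śniady, J. Funct. Anal. **193**, 291 (2002).

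[10] Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski and P. Warchoł, Phys. Rev. Lett. **113**, 104102 (2014); B. K. Driver, B. C. Hall and T. Kemp, Probab. Theory Relat. Fields **184**, 209 (2022); C.-W. Ho and P. Zhong, J. Eur. Math. Soc. **25**, 2163 (2023).

[11] F. Guerra, Fields Inst. Commun. **30**, 161 (2001).

[12] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985); J. Feinberg and A. Zee, Nucl. Phys. B **504**, 579 (1997).

[13] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chap. II. The moduli of the eigenvalues of $K_1+K_2$ are weakly majorised by its singular values, and these by the sums of the ordered singular values of $K_1$ and $K_2$.

[14] M. Aizenman and S. Warzel, *Random Operators* (AMS, 2015); B. Simon, Rev. Math. Phys. **6**, 1183 (1994).

[15] M. Keller, D. Lenz and S. Warzel, J. Anal. Math. **118**, 363 (2012).

[16] S. Jitomirskaya, Ann. of Math. **150**, 1159 (1999).

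[17] OpenAI, *Absolutely Continuous Spectrum for Weak-Disorder Anderson Models in Dimensions at Least Three*, preprint (2026), github.com/openai/math.
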